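# A SHORT PROOF OF THE CONVERGENCE OF THE DOUGLAS–RACHFORD SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be maximal monotone operators on a real Hilbert space whose sum has a zero. We give a short proof of the Lions–Mercier convergence theorem for the Douglas–Rachford algorithm, in the stronger form due to Svaiter. The iterates converge weakly, their images under the resolvent of $B$ converge weakly to a zero of $A+B$, and both convergences are strong if $A$ and $B$ are odd. The two weak limits are identified together, by adding two inequalities which say only that the reflected resolvents are nonexpansive. No fixed point theorem or demiclosedness principle is quoted.

We consider the stationary problem

$$0\in Au+Bu, \tag{1}$$

where $A$ and $B$ are maximal monotone, possibly multivalued, operators on a real Hilbert space $H$. Fix $\lambda>0$ and write $J_A=(I+\lambda A)^{-1}$, $J_B=(I+\lambda B)^{-1}$. The algorithm of Douglas and Rachford [10], in the form given to it by Lions and Mercier [11, Algorithm II], is

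$$v^{n+1}=J_A(2J_B-I)v^n+(I-J_B)v^n,\qquad u^n=J_Bv^n. \tag{2}$$

Suppose that (1) has a solution. Theorem 1 of [11] states that $v^n$ converges weakly to a point $v$ such that $J_Bv$ solves (1). It also gives information on $u^n$ in three cases: $B$ linear, $A$ and $B$ odd, and $A+B$ maximal monotone. The sequence $u^n$ is the harder one, because $J_B$ need not be weakly continuous. Svaiter [14] proved, some thirty years later, that it converges weakly without any of these additional hypotheses.

Simpler proofs of his result were given by Bauschke [4], Bauschke and Moursi [5], and Svaiter [15]; see also Combettes [9, § 6.2]. These proofs rest on a closedness property of the graphs of $A$ and $B$ taken together, which is established by a separate argument from the theory of monotone operators.

Here we follow instead the pair formed by $v^n$ and its reflection $w^n=2u^n-v^n$. In the limit, each of these two sequences is the image of the other under a nonexpansive map. This fact alone identifies both weak limits, at the cost of one more inequality than the classical argument for $v^n$. The only outside results we use are Minty's theorem, which makes (2) meaningful, and the weak sequential compactness of bounded sets.

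The paper is arranged as follows: in § 1, we state and prove the theorem and then compare the proof with earlier ones; § 2 is a brief conclusion. The results of [11] on evolution equations are not considered.

## 1. The stationary case.

### 1.1. Assumptions and notation.

The scalar product and norm of $H$ are written $(\cdot,\cdot)$ and $|\cdot|$, weak convergence is written $\rightharpoonup$, and $[v,w]$ denotes an element of $H\times H$. An operator $A$ is *odd* if $A(-x)=-Ax$ for all $x$. By Minty's theorem [12], $J_A$ and $J_B$ are single valued and defined on all of $H$. We assume throughout that

$$\text{there exist } u,b\in H \text{ such that } b\in Bu \text{ and } -b\in Au, \tag{3}$$

that is, (1) has a solution.

Let $R_A=2J_A-I$ and $R_B=2J_B-I$. Then (2) reads

$$w^n=R_Bv^n,\qquad v^{n+1}=\tfrac12(v^n+R_Aw^n),\qquad u^n=\tfrac12(v^n+w^n). \tag{4}$$

### 1.2. Convergence of the algorithm.

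**THEOREM 1.** *Let $A$ and $B$ be maximal monotone operators satisfying* (3), *let $\lambda>0$ and $v^0\in H$, and define $v^n$, $u^n$ by* (2). *Then:*

(a) *$v^n$ converges weakly to some $v\in H$, the point $u=J_Bv$ solves* (1), *and $u^n$ converges weakly to $u$;*

(b) *if $A$ and $B$ are odd, then $v^n\to v$ and $u^n\to u$ strongly.*

Part (a) contains the main assertion of [11, Theorem 1]. It also contains items (i) and (iii) of that theorem, without their hypotheses that $B$ be linear or $A+B$ maximal monotone. Part (b) contains item (ii).

#### 1.2.1. Preliminary results.

By the definition of the resolvent, $R_A$ is the map

$$x+\lambda a\ \longmapsto\ x-\lambda a\qquad (a\in Ax). \tag{5}$$

It is nonexpansive, since for $a\in Ax$ and $a'\in Ax'$,

$$|(x-x')+\lambda(a-a')|^2-|(x-x')-\lambda(a-a')|^2=4\lambda(x-x',a-a')\ge 0.$$

The same holds for $R_B$. Let

$$S=\{[v,w]\in H\times H:\ w=R_Bv,\ v=R_Aw\}.$$

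Every pair can be written in exactly one way as $[v,w]=[u+\lambda b,\,u-\lambda b]$. By (5), it lies in $S$ if and only if $b\in Bu$ and $-b\in Au$. Thus $S$ is nonempty by (3), and

$$[v,w]\in S\quad\Longrightarrow\quad \tfrac12(v+w)=J_Bv \text{ solves (1)}. \tag{6}$$

Next, if $x^n\rightharpoonup x$ and $z\in H$, expanding $|(x^n-x)+(x-z)|^2$ gives

$$\limsup|x^n-z|^2=\limsup|x^n-x|^2+|x-z|^2. \tag{7}$$

The following lemma is the central step.

**LEMMA 1.** *Let $P,Q:H\to H$ be nonexpansive. Suppose that $v^n\rightharpoonup v$, $w^n\rightharpoonup w$, $w^n=Qv^n$, and $v^n-Pw^n\to0$ strongly. Then $w=Qv$ and $v=Pw$.*

*Proof.* Let $\alpha=\limsup|v^n-v|^2$ and $\beta=\limsup|w^n-w|^2$. Both are finite. By (7) and the hypotheses,

$$\beta+|w-Qv|^2=\limsup|w^n-Qv|^2=\limsup|Qv^n-Qv|^2\le\alpha,$$

$$\alpha+|v-Pw|^2=\limsup|v^n-Pw|^2=\limsup|Pw^n-Pw|^2\le\beta.$$

Adding these gives $|w-Qv|^2+|v-Pw|^2\le0$. □

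#### 1.2.2. Weak convergence.

*Proof of Theorem* 1(a). For any $[v,w]\in S$, nonexpansiveness gives

$$|R_Aw^n-v|\le|w^n-w|\le|v^n-v|.$$

Hence, by (4) and the parallelogram law,

$$|v^{n+1}-v|^2+|v^{n+1}-v^n|^2=\tfrac12|v^n-v|^2+\tfrac12|R_Aw^n-v|^2\le|v^n-v|^2. \tag{8}$$

Therefore $|v^n-v|$ is nonincreasing, the sequence $[v^n,w^n]$ is bounded, and

$$v^n-R_Aw^n=2(v^n-v^{n+1})\to0. \tag{9}$$

By (9) and Lemma 1, with $P=R_A$ and $Q=R_B$, the limit of any weakly convergent subsequence of $[v^n,w^n]$ belongs to $S$.

Let $[v,w]$ and $[v',w']$ be two such limits. By (8), the limits $\ell=\lim|v^n-v|^2$ and $\ell'=\lim|v^n-v'|^2$ exist. Applying (7) along each of the two subsequences, we get

$$\ell'=\ell+|v-v'|^2,\qquad \ell=\ell'+|v-v'|^2.$$

So $v=v'$, and then $w=R_Bv=w'$.

The bounded sequence $[v^n,w^n]$ thus has only one weak subsequential limit $[v,w]\in S$, and so converges weakly to it. Finally, $u^n=\frac12(v^n+w^n)\rightharpoonup\frac12(v+w)$, and (6) completes the proof. □

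#### 1.2.3. The odd case.

*Proof of Theorem* 1(b). By (5), $R_A$ and $R_B$ are odd. Hence $[0,0]\in S$, and by (8), $|v^n|$ decreases to a limit $L$.

The map $G=\frac12(I+R_AR_B)$, which sends $v^n$ to $v^{n+1}$, is odd and nonexpansive. Thus $|Gx+Gy|=|Gx-G(-y)|\le|x+y|$, and for all $m,n,k$,

$$|v^n+v^m|\ge|v^{n+k}+v^{m+k}|\ge2|v^{n+k}|-|v^{n+k}-v^{m+k}|.$$

For fixed $m$ and $n$, the right side tends to $2L$ as $k\to\infty$, by (9). So $|v^n+v^m|\ge2L$, and the parallelogram law gives

$$|v^n-v^m|^2\le2|v^n|^2+2|v^m|^2-4L^2\to0\qquad(m,n\to\infty).$$

Hence $v^n$ converges strongly, necessarily to $v$. Since $J_B=\frac12(I+R_B)$ is nonexpansive, $u^n\to u$ strongly. □

*Remark* 1. The proof of (a) also gives the convergence of the dual variables:

$$b^n=\frac{v^n-w^n}{2\lambda}\ \rightharpoonup\ b=\frac{v-w}{2\lambda},$$

where $b^n\in Bu^n$, $b\in Bu$ and $-b\in Au$. Strong convergence fails in general under the hypotheses of (a); see [7], [8].

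*Remark* 2. Theorem 1 remains true for the relaxed iteration $v^{n+1}=(1-\theta)v^n+\theta R_Aw^n$, with $\theta\in(0,1)$ fixed. Inequality (8) is replaced by

$$|v^{n+1}-v|^2+\theta(1-\theta)|v^n-R_Aw^n|^2\le|v^n-v|^2,$$

the factor $2$ in (9) by $1/\theta$, and $G$ by $(1-\theta)I+\theta R_AR_B$. Nothing else changes. This covers the combination of the Peaceman–Rachford and Douglas–Rachford algorithms discussed in [11, § 1.3.4].

*Remark* 3. The scalar product is not essential to Lemma 1. Suppose that a Banach space has Opial's property, namely that $x^n\rightharpoonup x$ and $z\ne x$ imply $\limsup|x^n-x|<\limsup|x^n-z|$. The hypotheses of the lemma then give

$$\limsup|w^n-Qv|\le\limsup|v^n-v|\le\limsup|v^n-Pw|\le\limsup|w^n-w|\le\limsup|w^n-Qv|.$$

All four inequalities are therefore equalities. The second forces $v=Pw$, and the fourth forces $w=Qv$.

### 1.3. Bibliographical comments.

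Several ingredients above are classical. The form (4) of the algorithm is standard, and the variable $w^n$ already appears in [11, § 1.2]. Inequality (8) is the usual estimate for Krasnosel'skii's averaged iteration. Identity (7), and its use to prove uniqueness of the weak limit, are due to Opial [13]. Section 1.2.3 is the argument of Baillon [1] and of Baillon, Bruck and Reich [2], written out so that (b) does not depend on a citation.

The statement of Lemma 1 is not new either. It is a case of Browder's demiclosedness principle [6], for the nonexpansive map $[v,w]\mapsto[Pw,Qv]$ of $H\times H$. It is also a special case of [4, Theorem 3.2], and Bauschke's papers [3], [4] are the closest earlier work. As we recall it, the proof in [3] already reduces a closedness statement to Browder's principle by composing reflections, and that idea should be credited there.

What we contribute is the direct proof of Lemma 1 and its application to the pair $[v^n,w^n]$, which gives all of (a) in one pass. We have not found this proof in the literature. It compares with the earlier ones as follows.

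1. Lions and Mercier [11] prove that $G$ is firmly nonexpansive and quote a convergence theorem for the iterates of such maps. They then treat $u^n$ case by case.

2. Bauschke [4] takes the weak convergence of $v^n$ as known and identifies the cluster points of $u^n$ by a demiclosedness principle for several operators. That principle is deduced from a lemma of Brézis, through a theorem on orthogonal affine subspaces applied in a product space. Combettes [9] also works in two stages, first $v^n$ and then $u^n$.

3. Bauschke and Moursi [5, § 6] prove that $[u^n,\lambda b^n]$ is Fejér monotone. They locate its cluster points by passing to the limit in the monotonicity inequality for $A\times B$, which requires an identity in eight vectors to handle the products of weakly convergent sequences.

4. Svaiter [15] proves a Fejér inequality for the same pair by direct computation, and quotes the closedness result of [3].

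In § 1.2, the two inequalities of Lemma 1 replace both the demiclosedness step for $v^n$ and the closedness argument for $u^n$. Firm nonexpansiveness and a Fejér inequality for pairs are not needed, and no limit is taken in a product of two weakly convergent sequences.

## 2. Conclusion.

When (1) has a solution, the weak convergence of $u^n$ follows from the same elementary argument as that of $v^n$, provided the argument is applied to the pair $[v^n,w^n]$. Monotonicity is used once, to show that $R_A$ and $R_B$ are nonexpansive, and maximality once, to ensure that they are defined everywhere. The rest of the proof, including the odd case, uses the parallelogram law, identity (7) and weak compactness.
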